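# FINITE LISTS OF IMPLIED RISK MEASURES AND IMPLIED DOMINANCE CONSTRAINTS IN RISK-AVERSE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The measure of risk implied by a second order stochastic dominance constraint depends on the optimization problem, and so does the benchmark implied by a mean-risk model. We ask how many candidates must be fixed in advance so that, in every convex problem, one of them is accurate to within $\varepsilon$. Outcomes are defined on a nonatomic space and take values in a fixed interval of length one. For spectral measures of risk, the worst-case number in both directions is $e^{1/\varepsilon}$, up to a factor polynomial in $1/\varepsilon$. For Kusuoka measures the two directions differ. Every benchmark is served by $\lceil 1/\varepsilon\rceil$ such measures. Every Kusuoka measure is served by finitely many benchmarks, but their number has a bound independent of the measure if and only if $\varepsilon>1/4$.

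**Key words:** *stochastic dominance, spectral risk measures, Kusuoka representation, duality, covering numbers, lower bounds*

**Mathematics Subject Classification:** *90C15, 90C46; 41A46, 60E15, 91B06*

## 1 Introduction

Aversion to risk can enter an optimization model through the objective or through the constraints. The first approach penalizes a measure of risk, for example a spectral measure [1] or a supremum of spectral measures, called a Kusuoka measure [12]. The second requires the outcome to dominate a random benchmark [5, 6].

Dentcheva and Ruszczyński [7] proved that the two approaches are dual. Under a constraint qualification, a solution of a dominance constrained problem solves a mean-risk model with an implied spectral measure [7, Thm. 5.2]. Conversely, a solution of a mean-risk model solves a problem with an implied benchmark [7, Thm. 6.1]. The implied measure is an optimal Lagrange multiplier, and the implied benchmark is built from the optimal outcome. Neither is available until the problem has been solved.

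Related work does not settle how far this dependence on the problem can be reduced. Mao and Wang [15] represent cash additive measures of risk that respect second order dominance by families of benchmarks, which may be infinite; see also [3]. Chakrabarty and Swamy [4] and Gupta, Moondra and Singh [10] construct small sets of solutions that serve all ordered or symmetric norms. There the feasible set is fixed and the preference varies, and the bounds depend on the dimension.

We fix the preference and let the problem vary. Our aim is to find the length of the shortest list, prepared in advance, that always contains an implied measure or benchmark of accuracy $\varepsilon$. The precise definitions are in Section 3. For outcomes in an interval of length one, we prove the following.

- For spectral measures, the worst-case length in each direction is $\exp\big(1/\varepsilon+O(\ln(1/\varepsilon))\big)$ (Theorems 5.1, 5.2 and 6.1).
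- If Kusuoka measures may serve as multipliers, $\lceil1/\varepsilon\rceil$ of them suffice for any given benchmark (Theorem 5.1).
- The number of benchmarks needed for a Kusuoka measure is always finite. It is bounded uniformly in the measure exactly when $\varepsilon>1/4$ (Theorem 6.3).
- For fixed $\varepsilon<1/4$ and Kusuoka measures that use only probability levels in $[\alpha,1]$, the worst-case number grows as $(\ln(1/\alpha))^{\Theta(1/\varepsilon)}$ when $\alpha\downarrow0$ (Theorem 6.4).

Thus the reduction from Kusuoka measures to spectral measures, on which [7, Thm. 6.1] rests, has no counterpart that is uniform over problems.

The exponential rate comes from a result on covering monotone functions from above (Theorem 4.1). The entropy of monotone functions is known to be of order $1/\varepsilon$; see [2], [17, Thm. 2.7.5] and [9]. We obtain the exact constant for one-sided covering, which we have not found in the literature.

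Throughout, $(\Omega,\mathcal F,P)$ is nonatomic and $U$ is a fixed random variable uniform on $(0,1)$. We write $\mathcal P(I)$ for the probability measures on an interval $I$, and $\int h$ for $\int_0^1h(z)\,dz$. The symbols $c_1,c_2,\dots$ denote positive absolute constants.

## 2 Measures of Risk and Stochastic Dominance

Outcomes belong to
$$\mathcal X=\{X\in\mathcal L_1(\Omega,\mathcal F,P):-1\le X\le0\}.$$
Any other bounded range reduces to this one by translation and scaling, so $\varepsilon$ is a fraction of the range.

Let $\mathcal H$ be the set of nonincreasing functions $h:(0,1)\to[0,1]$. We identify functions that agree almost everywhere and use right-continuous versions. The *tail function* $S_X(z)=P\{X<-z\}$ of an outcome belongs to $\mathcal H$, and every element of $\mathcal H$ arises in this way.

With $F_{(-1)}(X;\cdot)$ denoting the quantile function, the Average Value at Risk of $X\in\mathcal X$ is
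$$\mathrm{AVaR}_p(X)=-\frac1p\int_0^pF_{(-1)}(X;t)\,dt=\int_0^1\min\{1,S_X(z)/p\}\,dz,\qquad 0<p\le1. \tag{2.1}$$
We set $\mathrm{AVaR}_0(X)=-\operatorname{ess\,inf}X$. This agrees with the last integral under the conventions $0/0=0$ and $t/0=\infty$ for $t>0$. The function $p\mapsto\mathrm{AVaR}_p(X)$ is continuous and nonincreasing on $[0,1]$.

Each $\mu\in\mathcal P([0,1])$ defines a *spectral measure*
$$\rho_\mu(X)=\int_0^1\mathrm{AVaR}_p(X)\,\mu(dp)=\int_0^1w_\mu(S_X(z))\,dz,\qquad w_\mu(t)=\int_0^1\min\{1,t/p\}\,\mu(dp). \tag{2.2}$$
As in [7, Sec. 6], an atom at $0$ is allowed. The function $w_\mu$ is nondecreasing and left-continuous, takes values in $[0,1]$, and vanishes at $0$. It satisfies $w_\mu(\lambda t)\le\lambda w_\mu(t)$ for $\lambda\ge1$.

A *Kusuoka measure* is a functional $\rho=\sup_{\mu\in\mathcal M}\rho_\mu$ with $\emptyset\ne\mathcal M\subset\mathcal P([0,1])$. Passing to the convex hull of $\mathcal M$ does not change $\rho$.

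We use the quantile form of second order dominance:
$$X\succeq_{(2)}Y\quad\Leftrightarrow\quad\mathrm{AVaR}_p(X)\le\mathrm{AVaR}_p(Y)\ \text{ for all }p\in[0,1].$$
It implies $\rho(X)\le\rho(Y)$ for every Kusuoka measure. For $X,Y\in\mathcal X$, it holds whenever $S_X\le S_Y$.

Let $\mathcal X^\uparrow$ consist of the outcomes that are nondecreasing functions of $U$. This closed convex set contains exactly one outcome with each distribution on $[-1,0]$. On it,
$$\mathrm{AVaR}_p(X)=-p^{-1}\mathbb E[X\mathbf 1_{\{U\le p\}}],\qquad 0<p\le1. \tag{2.3}$$

## 3 Lists in Dominance Constrained Optimization

Call a pair $(f,C)$ *admissible* if $f$ is a concave continuous functional on $\mathcal L_1$ and $C\subset\mathcal X$ is nonempty, closed and convex. The two models are
$$v(Y)=\max\{f(X):X\succeq_{(2)}Y,\ X\in C\} \tag{3.1}$$
and, for a Kusuoka measure $\rho$,
$$\max_{X\in C}\{f(X)-\kappa\rho(X)\}. \tag{3.2}$$
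The feasible sets are weakly compact and the objectives are weakly upper semicontinuous on them. Hence each problem has a solution whenever it is feasible.

Fix a benchmark $Y\in\mathcal X$. Every Kusuoka measure gives a Lagrangian bound
$$D(\rho)=\inf_{\kappa\ge0}\ \sup_{X\in C}\big\{f(X)-\kappa[\rho(X)-\rho(Y)]\big\}\ \ge\ v(Y).$$
An implied measure in the sense of [7, Thm. 5.2] gives equality. We ask only for a bound as good as the one obtained by lowering the benchmark by $\varepsilon$.

**Definition 3.1.** A finite set $\mathcal R$ of Kusuoka measures is an *$\varepsilon$-list for $Y$* if
$$\min_{\rho\in\mathcal R}D(\rho)\le v(Y-\varepsilon)$$
for every admissible pair for which (3.1) is feasible.

In the opposite direction, we fix the measure of risk and solve (3.1) with each listed benchmark.

**Definition 3.2.** A finite set $\mathcal Y\subset\mathcal X$ is an *$\varepsilon$-list for $\rho$* if, for every admissible pair and every $\kappa>0$, there is $Y\in\mathcal Y$ such that some optimal solution of (3.1) is within $\kappa\varepsilon$ of optimality in (3.2). The least size of such a list is denoted by $N(\rho,\varepsilon)$.

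The second definition can be restated without reference to optimization.

**Lemma 3.3.** *A finite set $\mathcal Y\subset\mathcal X$ is an $\varepsilon$-list for a Kusuoka measure $\rho$ if and only if every $X\in\mathcal X$ admits $Y\in\mathcal Y$ with*
$$X\succeq_{(2)}Y\quad\text{and}\quad\rho(Y)\le\rho(X)+\varepsilon. \tag{3.3}$$

*Proof.* Let $X$ solve (3.2) and let $Y$ satisfy (3.3). Every solution $X'$ of (3.1) has $f(X')\ge f(X)$ and $\rho(X')\le\rho(Y)\le\rho(X)+\varepsilon$. This proves sufficiency.

Now suppose that some $X_0$ admits no such $Y$. Only distributions matter, so we may take $X_0$ and all members of $\mathcal Y$ in $\mathcal X^\uparrow$. For $\delta>0$, put
$$\mathcal Y_0=\{Y\in\mathcal Y:X_0\succeq_{(2)}Y\},\qquad C=\operatorname{conv}(\{X_0\}\cup\mathcal Y_0),\qquad f(X)=-\delta\,\mathbb E[(1-U)X].$$
By (2.3), $X_0$ dominates every element of $C$. Hence (3.1) is infeasible for $Y\in\mathcal Y\setminus\mathcal Y_0$.

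Also by (2.3), $f(X)=\delta\int_0^1p\,\mathrm{AVaR}_p(X)\,dp$ on $C$. For $Y\in\mathcal Y_0$, the only solution of (3.1) is therefore $Y$ itself. In (3.2) with $\kappa=1$, it is worse than $X_0$ by at least $\rho(Y)-\rho(X_0)-\delta$. For small $\delta$ this exceeds $\varepsilon$ for all $Y\in\mathcal Y_0$. □

The proof shows that $N(\rho,\varepsilon)$ is unchanged if we admit only linear objectives and polytopes $C$.

## 4 Covering Monotone Functions from Above

For $g,h\in\mathcal H$, say that $g$ *$\varepsilon$-covers* $h$ if $g\ge h$ and $\int(g-h)\le\varepsilon$. A set $\mathcal G\subset\mathcal H$ is an *$\varepsilon$-cover* if every $h\in\mathcal H$ is $\varepsilon$-covered by one of its members. Let $\Gamma(\varepsilon)$ be the least size of an $\varepsilon$-cover.

We estimate $\Gamma$ with staircases spanned by random points. Such staircases also occur in the estimation of a monotone boundary [16]. The two halves of the proof follow the converse and random coding arguments of rate-distortion theory. In that theory, Verdú [18] obtained an exact formula for the Poisson process under a different one-sided distortion. The passage from a fractional cover to a cover is standard; see [13].

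**Theorem 4.1.** *For $0<\varepsilon\le1$,*
$$e^{-4}\,\varepsilon\,e^{1/\varepsilon}\le\Gamma(\varepsilon)\le c_1\,\varepsilon^{-3}e^{1/\varepsilon}.$$

*Proof.* Let $\Xi_n$ be the set of configurations $\xi=\{(x_i,y_i)\}_{i=1}^n$ in $(0,1)^2$ with $x_1<\dots<x_n$ and $y_1>\dots>y_n$. Its Lebesgue measure is $(n!)^{-2}$. The set $\Xi_0$ consists of the empty configuration and has mass one.

*Lower bound.* Put $h_\xi(x)=\max\{y_i:x_i>x\}$, with $\max\emptyset=0$. Fix $g\in\mathcal H$ and consider a Poisson process of intensity $s$ in the region below the graph of $g$. Its coordinatewise maximal points form $\xi$ exactly when it has points at $\xi$ and none between the graphs of $h_\xi$ and $g$. Integrating the resulting density gives
$$\sum_{n\ge0}s^n\int_{\{\xi\in\Xi_n:\ h_\xi\le g\}}\exp\Big(-s\int(g-h_\xi)\Big)\,d\xi=1.$$
Sum this identity over the members $g$ of an $\varepsilon$-cover $\mathcal G$. Every $h_\xi$ is covered, so
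$$|\mathcal G|\ge e^{-s\varepsilon}\sum_{n\ge0}\frac{s^n}{(n!)^2}.$$
Take $s=\varepsilon^{-2}$ and keep only the term $n=\lfloor1/\varepsilon\rfloor$. From $n!\le e\sqrt n\,(n/e)^n$ we get $\varepsilon^{-n}/n!\ge\sqrt\varepsilon\,e^{1/\varepsilon-2}$. The lower bound follows.

*Upper bound.* For a finite set $A\subset(0,1)^2$, put
$$g_A(x)=\min\{y:(x',y)\in A,\ x'\le x\},\qquad\min\emptyset=1.$$
Fix $\eta\in(0,1)$. Let $\Lambda$ be the measure on pairs $(\xi,z)$ with density $n!\,\eta^{-n-1}$ on $\Xi_n\times(0,1)^2$. Its total mass is $\eta^{-1}e^{1/\eta}$. We claim that every $h\in\mathcal H$ with $\int(1-h)>\eta$ satisfies
$$\Lambda\{(\xi,z):g_{\xi\cup\{z\}}\ \eta\text{-covers }h\}\ge1. \tag{4.1}$$

Draw independent uniform points $Z_1,Z_2,\dots$ in the square. Let $A_j$ consist of those among the first $j$ that lie above the graph of $h$. Then $g_{A_j}\ge h$. The numbers $a_j=\int(g_{A_j}-h)$ start at $a_0>\eta$. They decrease to zero almost surely, because the points are dense.

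Let $J$ be the last index with $a_J>\eta$. Let $\xi$ be the set of minimal points of $A_J$, and let $z=Z_{J+1}$. Since $a_{J+1}<a_J$, the point $z$ belongs to $A_{J+1}$. Thus $g_{\xi\cup\{z\}}=g_{A_{J+1}}$, and this function $\eta$-covers $h$.

To bound the density of this random pair, take $\xi\in\Xi_n$ above the graph of $h$ with $a=\int(g_\xi-h)>\eta$. The minimal points of $A_j$ form $\xi$ exactly when $n$ of the first $j$ points are at $\xi$ and the others avoid the region between $h$ and $g_\xi$. The density of $(\xi,z)$ is therefore at most
$$\sum_{j\ge n}\frac{j!}{(j-n)!}(1-a)^{j-n}=\frac{n!}{a^{n+1}}\le\frac{n!}{\eta^{n+1}}.$$
So $\Lambda$ majorizes a probability measure concentrated on the set in (4.1), which proves the claim.

Now put $\eta=\varepsilon-\varepsilon^2/2$ and $k=\lceil4\varepsilon^{-2}\rceil$. Rounding up to the grid of mesh $1/k$ shows that every $h\in\mathcal H$ is $(2/k)$-covered by one of at most $4^k$ grid staircases. Here $2/k\le\varepsilon^2/2$.

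Draw more than $\eta^{-1}e^{1/\eta}k\ln4$ independent pairs from $\Lambda$, normalized to mass one. Form the functions $g_{\xi\cup\{z\}}$ and add the constant function $1$. By (4.1), a given grid staircase fails to be $\eta$-covered with probability less than $4^{-k}$. Some realization thus $\eta$-covers all grid staircases, and it is an $\varepsilon$-cover. Finally, $1/\eta\le1/\varepsilon+1$. □

## 5 Lists of Implied Measures of Risk

We first construct lists for a given benchmark.

**Theorem 5.1.** *Let $Y\in\mathcal X$ and $0<\varepsilon\le1$. Then $Y$ has an $\varepsilon$-list of at most $\Gamma(\varepsilon)$ spectral measures. It also has an $\varepsilon$-list of at most $\lceil1/\varepsilon\rceil$ Kusuoka measures.*

*Proof.* We use the following case of the multiplier theorem [14, Sec. 8.3, Thm. 1]. Let $f$ be concave on a convex set $C$, and let $G:C\to\mathcal C([0,1])$ be pointwise convex. Suppose that $G(\tilde X)$ is strictly negative for some $\tilde X\in C$, and that $\sup\{f(X):X\in C,\ G(X)\le0\}$ is finite. Then this supremum equals $\sup_{X\in C}\{f(X)-\kappa\int G(X)\,d\mu\}$ for some $\kappa\ge0$ and $\mu\in\mathcal P([0,1])$.

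Take $G(X)(p)=\mathrm{AVaR}_p(X)-\mathrm{AVaR}_p(Y)-\varepsilon$, and let $\tilde X$ be feasible in (3.1). We obtain
$$v(Y-\varepsilon)=\sup_{X\in C}\big\{f(X)-\kappa[\rho_\mu(X)-\rho_\mu(Y)-\varepsilon]\big\}.$$
Consequently, $\mathcal R$ is an $\varepsilon$-list if every $\mu\in\mathcal P([0,1])$ admits $\rho\in\mathcal R$ with
$$\rho\ge\rho_\mu\ \text{ on }\mathcal X,\qquad\rho(Y)\le\rho_\mu(Y)+\varepsilon. \tag{5.1}$$
The Kusuoka measures $\sup\{\rho_\mu:\rho_\mu(Y)\le j\varepsilon\}$, for $j=1,\dots,\lceil1/\varepsilon\rceil$, have this property. Suprema over empty sets are omitted.

For a spectral list, write $a(p)=\mathrm{AVaR}_p(Y)$. For each $g$ in a smallest $\varepsilon$-cover, define
$$Q_g(u)=\min\{p\in[0,1]:a(p)\le g(u)\},\qquad\min\emptyset=1,$$
and let $\mu_g$ be the distribution of $Q_g(U)$.

Given $\mu$ with quantile function $Q$, the function $a\circ Q$ lies in $\mathcal H$ and has integral $\rho_\mu(Y)$. Choose $g$ that $\varepsilon$-covers it. Then $Q_g\le Q$ and $a\circ Q_g\le g$ almost everywhere. These two inequalities give the two parts of (5.1) for $\rho=\rho_{\mu_g}$. □

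The exponential length of the spectral list cannot be avoided.

**Theorem 5.2.** *Let $0<\varepsilon\le1/4$ and $L=\varepsilon^{-2}$. Let $Y\in\mathcal X$ have tail function $S_Y(z)=e^{-Lz}$ on $(0,1)$. Every $\varepsilon$-list $\mathcal R$ of spectral measures for $Y$ satisfies*
$$|\mathcal R|\ge c_2\,\varepsilon^5e^{1/\varepsilon}.$$

*Proof.* We build a cover of $\mathcal H$ from $\mathcal R$. Put $\delta=\varepsilon^2$ and fix $h\in\mathcal H$. Choose a random variable $V\in[0,1]$ with $P\{V>z\}=h(z)$, and let $\mu$ be the distribution of $e^{-LV}$. By (2.2),
$$w_\mu(e^{-Lz})=\mathbb E\min\{1,e^{-L(z-V)}\}\ge h(z),\qquad\rho_\mu(Y)\le\mathbb E[V]+\frac1L=\int h+\delta. \tag{5.2}$$

Consider the problem with $C=\mathcal X^\uparrow$ and
$$f(X)=-\int p^{-1}\mathbb E[X\mathbf 1_{\{U\le p\}}]\,\mu(dp).$$
This functional is linear and continuous, since $\mu$ is supported in $[e^{-L},1]$. By (2.3) it equals $\rho_\mu$ on $C$, so $v(Y-\varepsilon)\le\rho_\mu(Y)+\varepsilon$. The outcome $0$ is feasible. Definition 3.1 therefore gives $\rho_\nu\in\mathcal R$ and $\kappa\ge0$ with
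$$b+\kappa\rho_\nu(Y)\le\rho_\mu(Y)+\varepsilon+\delta,\qquad\text{where } b=\sup_C(\rho_\mu-\kappa\rho_\nu)\in[0,1].$$
The outcomes $-\mathbf 1_{\{U\le t\}}$ show that $w_\mu\le b+\kappa w_\nu$. Round $b$ up to a multiple of $\delta$. By (5.2), the function
$$g_{\nu,b,\kappa}(z)=\min\{1,\ b+\kappa w_\nu(e^{-Lz})\}$$
then $(\varepsilon+3\delta)$-covers $h$.

It remains to discretize $\kappa$. For fixed $\nu$ and $b$, these functions increase with $\kappa$. For each $j=1,\dots,\lceil1/\delta\rceil$, take the pointwise supremum of those with integral at most $j\delta$, if there are any. By monotone convergence, its integral is also at most $j\delta$. These suprema form an $(\varepsilon+4\delta)$-cover, so
$$|\mathcal R|\,(\varepsilon^{-2}+2)^2\ge\Gamma(\varepsilon+4\varepsilon^2).$$
Since $1/(\varepsilon+4\varepsilon^2)\ge1/\varepsilon-4$, Theorem 4.1 completes the proof. □

All problems in this proof have the same feasible set and linear objectives. With $\tilde X=0$, they satisfy the uniform inverse dominance condition of [7, Def. 4.1] on every interval $[\alpha,\beta]\subset(0,1)$.

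## 6 Lists of Implied Dominance Constraints

For spectral measures, the number of benchmarks is governed by the same function $\Gamma$.

**Theorem 6.1.** *Let $0<\varepsilon\le1/2$. Every spectral measure satisfies $N(\rho_\mu,\varepsilon)\le\Gamma(\varepsilon)$. If $\mu$ is the distribution of $e^{-LU}$ with $L>0$, then $N(\rho_\mu,\varepsilon)\ge\Gamma(\varepsilon+1/L)$. Consequently,*
$$c_3\,\varepsilon\,e^{1/\varepsilon}\le\sup_\mu N(\rho_\mu,\varepsilon)\le c_1\,\varepsilon^{-3}e^{1/\varepsilon}.$$

*Proof.* For each $g$ in a smallest $\varepsilon$-cover, let $Y_g$ have tail function
$$z\mapsto\max\{t\in[0,1]:w_\mu(t)\le g(z)\}.$$
Given $X$, choose $g$ that $\varepsilon$-covers $w_\mu\circ S_X$. Then $S_X\le S_{Y_g}$ and $\rho_\mu(Y_g)\le\int g\le\rho_\mu(X)+\varepsilon$. Lemma 3.3 gives the upper bound.

For the lower bound, define $a_X\in\mathcal H$ by $a_X(u)=\mathrm{AVaR}_{e^{L(u-1)}}(X)$. Then $\rho_\mu(X)=\int a_X$. Given $h\in\mathcal H$, extend it by the value $1$ to $(-\infty,0]$ and put $X=-h(1+L^{-1}\ln U)$. A change of variables in (2.1) gives
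$$a_X(u)=\int_0^\infty h(u-t/L)\,e^{-t}\,dt\ \ge\ h(u).$$
For $b\ge0$ we have $\int_0^1[h(u-b)-h(u)]\,du\le b$. Hence $\rho_\mu(X)\le\int h+1/L$.

If $Y$ satisfies (3.3), then $a_Y\ge a_X\ge h$ and $\int a_Y\le\int h+1/L+\varepsilon$. The functions $a_Y$ obtained from any $\varepsilon$-list therefore form an $(\varepsilon+1/L)$-cover. For the last assertion, take $L=\varepsilon^{-2}$ and apply Theorem 4.1. □

The extremal measure depends on $\varepsilon$ and uses probability levels as small as $e^{-L}$. The theorem gives $\ln N(\rho_\mu,\varepsilon)\sim1/\varepsilon$ whenever $\varepsilon\to0$ and $\varepsilon L\to\infty$. It does not assert this rate for a single fixed measure.

We turn to a general Kusuoka measure $\rho=\sup_{\mu\in\mathcal M}\rho_\mu$. Fix an integer $k\ge1$ and let
$$\mathcal T=\{\tau\in[0,1]^k:\tau_1\ge\dots\ge\tau_k\}.$$
For $\tau\in\mathcal T$, let $Y_\tau$ have tail function equal to $\tau_j$ on $[(j-1)/k,\,j/k)$. Put
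$$R(\tau)=\rho(Y_\tau)=\sup_{\mu\in\mathcal M}\frac1k\sum_{j=1}^kw_\mu(\tau_j).$$
Rounding an outcome down to a multiple of $1/k$ shows that every $X\in\mathcal X$ admits $\tau\in\mathcal T$ with
$$S_X\le S_{Y_\tau},\qquad R(\tau)\le\rho(X)+1/k. \tag{6.1}$$

The next lemma is the source of the constant $1/4$.

**Lemma 6.2.** *Suppose that $R\le r$ on a set $K\subset\mathcal T$. There are at most $k!$ vectors $\sigma\in\mathcal T$ with $R(\sigma)\le r+1/4$ such that every $\tau\in K$ lies coordinatewise below one of them.*

*Proof.* Assume $K\ne\emptyset$. Call $j\in\{1,\dots,k-1\}$ a *cut* of $K$ if $\tau_j\ge\tau'_{j+1}$ for all $\tau,\tau'\in K$. We construct one vector $\sigma$, and then divide the vectors not below it into classes with more cuts.

The cuts split $\{1,\dots,k\}$ into consecutive blocks $B_1,\dots,B_q$. Define
$$s_i=\sup_{\tau\in K}\tau_{\max B_i},\qquad s_{q+1}=0,\qquad\sigma_j=s_i\ \text{ for }j\in B_i.$$
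Then $\sigma\in\mathcal T$. By the definition of a cut, $\tau_j\ge s_{i+1}$ for all $\tau\in K$ and $j\in B_i$.

Fix $\mu\in\mathcal M$ and write $d_i=|B_i|/k$ and $m_i=w_\mu(s_i)-w_\mu(s_{i+1})$. These numbers are nonnegative, with $\sum_i d_i=1$ and $\sum_i m_i\le1$. Put $x_i=\sqrt{d_im_i}$, so that $\sum_i x_i\le1$, and let $x_l$ be the largest of the $x_i$.

Choose vectors $\tau\in K$ with $\tau_{\max B_l}\uparrow s_l$. Since $R(\tau)\le r$ and $w_\mu$ is left-continuous,
$$r\ge\sum_{i=1}^qd_i\,w_\mu(s_{i+1})+d_lm_l.$$
It follows that
$$\frac1k\sum_{j=1}^kw_\mu(\sigma_j)-r\le\sum_{i\ne l}x_i^2\le x_l(1-x_l)\le\frac14.$$
As $\mu$ was arbitrary, $R(\sigma)\le r+1/4$.

If $\tau\in K$ is not below $\sigma$, then $\tau_{\min B_i}>s_i\ge\tau_{\max B_i}$ for some $i$. Hence, for some $j$ that is not a cut of $K$, the vector $\tau$ belongs to
$$K_j=\{\tau\in K:\tau_j>\sigma_j\ge\tau_{j+1}\}.$$
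Every cut of $K$ is a cut of $K_j$, and so is $j$. Repeat the construction in each nonempty $K_j$.

Let $T(u)$ be the largest number of vectors produced for a set with at most $u$ indices that are not cuts. Then $T(0)=1$ and $T(u)\le1+uT(u-1)$. By induction, $T(u)\le(u+1)!$, and initially $u\le k-1$. □

**Theorem 6.3.**

(i) *For every Kusuoka measure $\rho$ and every $\varepsilon>0$, the number $N(\rho,\varepsilon)$ is finite.*

(ii) *For every Kusuoka measure $\rho$ and every integer $k\ge1$, we have $N(\rho,\tfrac14+\tfrac2k)\le k\cdot k!$.*

(iii) *For every $n$, there is a Kusuoka measure $\rho$ with $N(\rho,\tfrac14)\ge n$.*

*In particular, $\sup_\rho N(\rho,\varepsilon)<\infty$ if and only if $\varepsilon>1/4$.*

*Proof.* (i) Take $k\ge3/\varepsilon$ and $\lambda=1+1/k$, and let $E=\{\lambda^{-i}:i=0,1,\dots\}\cup\{0\}$. Rounding the coordinates of $\tau$ up to $E$ increases $R(\tau)$ by at most $1/k$.

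The reversed order on $E$ is a well-order. By Dickson's lemma [8], in its form for finite products of well-orders [11], every subset of $E^k$ has finitely many maximal elements, and each of its elements lies below one of them. Collect the maximal elements of the sets
$$\{\tau\in\mathcal T\cap E^k:R(\tau)\le j/k\},\qquad j=1,\dots,k.$$
By (6.1), the corresponding benchmarks satisfy (3.3) with error at most $3/k$.

(ii) Apply Lemma 6.2 to the sets $\{\tau\in\mathcal T:R(\tau)\le j/k\}$, $j=1,\dots,k$, and use (6.1) and Lemma 3.3.

(iii) Let $0<\delta<1$, and let $\ell_X(p)$ be the length of $\{z\in(0,1):S_X(z)\ge p\}$. If $p$ and all values of $S_X$ are integer powers of $\delta$, then (2.1) gives
$$\ell_X(p)\le\mathrm{AVaR}_p(X)\le\ell_X(p)+\delta. \tag{6.2}$$
Put $p_j=\delta^{n+j-1}$ and $q_j=\delta^{n-j}$, and define
$$\rho=\max_{1\le j\le n}\tfrac12\big(\mathrm{AVaR}_{p_j}+\mathrm{AVaR}_{q_j}\big). \tag{6.3}$$
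Choose $z_1,\dots,z_n\in[\frac12,1)$. Let $X_i$ have tail function $\delta^{n-i}$ on $(0,z_i)$ and $\delta^{n+i}$ on $[z_i,1)$. Then
$$\big(\ell_{X_i}(p_j),\,\ell_{X_i}(q_j)\big)=\begin{cases}(1,0)&\text{if }j>i,\\(z_i,z_i)&\text{if }j\le i.\end{cases} \tag{6.4}$$
By (6.2), $\rho(X_i)\le z_i+\delta$.

Suppose that $X_i$ and $X_j$, with $i<j$, both dominate $Y$. Then $\mathrm{AVaR}_{p_j}(Y)\ge1$ and $\mathrm{AVaR}_{q_j}(Y)\ge z_j$, so
$$\rho(Y)-\rho(X_i)\ge\tfrac12(1+z_j)-z_i-\delta. \tag{6.5}$$
Take $z_i=\frac12+4^{i-n-1}$ and $\delta<4^{-n}$. The right side of (6.5) is then at least $\frac14+4^{-n}-\delta>\frac14$. Thus no benchmark satisfies (3.3) with $\varepsilon=1/4$ for two of the outcomes $X_1,\dots,X_n$. □

The measure (6.3) is finite and continuous on $\mathcal L_1$. Its Kusuoka set can be taken to be the convex hull of $n$ two-point measures, so it meets the compactness assumption of [7, Thm. 6.1].

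In this example the smallest probability level tends to zero as $n$ grows. Our last result shows how that level controls the number of benchmarks. The upper bound uses geometric rounding of the kind employed in [4, 10].

**Theorem 6.4.** *Fix $0<\varepsilon<1/4$, and put $d=\max\{1,\lceil1/(8\varepsilon)\rceil-1\}$ and $k=\lfloor1/\varepsilon\rfloor+1$. Let $N_\alpha(\varepsilon)$ be the supremum of $N(\rho,\varepsilon)$ over Kusuoka measures with $\mathcal M\subset\mathcal P([\alpha,1])$. There are positive constants $a_\varepsilon$ and $b_\varepsilon$ such that, for $0<\alpha\le1/e$,*
$$a_\varepsilon\big(\ln(1/\alpha)\big)^d\le N_\alpha(\varepsilon)\le b_\varepsilon\big(\ln(1/\alpha)\big)^k.$$

*Proof.* Put $\lambda=1+\varepsilon-1/k>1$, and let $I$ be the least integer with $\lambda^{-I}\le(\lambda-1)\alpha$. Round each coordinate of $\tau$ in (6.1) up to the set $\{1,\lambda^{-1},\dots,\lambda^{-I}\}$. For $\mu\in\mathcal M$ we have $w_\mu(\lambda t)\le\lambda w_\mu(t)$ and $w_\mu(t)\le t/\alpha$. Each $w_\mu(\tau_j)$ therefore increases by at most $\lambda-1$. This gives an $\varepsilon$-list of size at most $(I+1)^k$ and proves the upper bound.

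For the lower bound, first let $\varepsilon\ge1/8$, so that $d=1$. Use (6.3) with a fixed $\delta<1/4-\varepsilon$ and all $z_i=1/2$. By (6.5), $N_\alpha(\varepsilon)\ge n$ whenever $\delta^{2n}\ge\alpha$.

Now let $\varepsilon<1/8$. Fix a positive $\delta<1/(8d)-\varepsilon$ and put $\theta=\delta^{2n+1}$. For $\mathbf i\in\{1,\dots,n\}^d$, define $X_{\mathbf i}$ as follows. For $b=1,\dots,d$, its tail function equals $\theta^b\delta^{n-i_b}$ on the first half of $[(b-1)/d,\,b/d)$ and $\theta^b\delta^{n+i_b}$ on the second half. Put $t_b=\theta^{d-b}\delta^{2n}$ and
$$\rho=\max_{b\le d,\ j\le n}\Big(\tfrac14\mathrm{AVaR}_{\theta^bp_j}+\tfrac14\mathrm{AVaR}_{\theta^bq_j}+\tfrac12\mathrm{AVaR}_{t_b}\Big).$$
We have $\ell_{X_{\mathbf i}}(t_b)=(d-b)/d$. As in (6.4),
$$\big(\ell_{X_{\mathbf i}}(\theta^bp_j),\,\ell_{X_{\mathbf i}}(\theta^bq_j)\big)=\begin{cases}\big(\frac bd,\frac{b-1}d\big)&\text{if }j>i_b,\\[2pt]\big(\frac{2b-1}{2d},\frac{2b-1}{2d}\big)&\text{if }j\le i_b.\end{cases}$$
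By (6.2), $\rho(X_{\mathbf i})\le\frac12-\frac1{4d}+\delta$.

Suppose that $X_{\mathbf i}$ and $X_{\mathbf j}$ both dominate $Y$, and that $i_b<j_b$ for some $b$. The term of $\rho$ indexed by $(b,j_b)$ gives
$$\rho(Y)\ge\frac b{4d}+\frac{2b-1}{8d}+\frac{d-b}{2d}=\frac12-\frac1{8d}>\rho(X_{\mathbf i})+\varepsilon.$$
Hence the $n^d$ outcomes $X_{\mathbf i}$ need distinct benchmarks. All probability levels in $\rho$ are at least $\delta^{(2n+1)(d+1)}$.

In both cases $n$ can be taken proportional to $\ln(1/\alpha)$ when $\alpha$ is small. For the remaining $\alpha$, the bound follows from $N_\alpha(\varepsilon)\ge1$ after decreasing $a_\varepsilon$. □

We have not determined the exact exponent of $\ln(1/\alpha)$.
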